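\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\title{Variational Inequalities with a Pointwise Probabilistic Guarantee:\\
Dimension-Free Reduction and Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational inequality (VI) asks for $x\in K$ such that $(y-x)\tp F(x)\ge0$ for all $y\in K$. We study the relaxation in which $x$ is random and each fixed $y$ violates its inequality by more than $\epsilon$ with probability at most $\delta$. We assume that $K$ is a compact convex subset of the Euclidean unit ball and that $F$ is $1$-Lipschitz and bounded by $1$. No monotonicity is assumed. For affine $F$, the relaxed problem reduces to affine VIs over convex sets of dimension $O(\epsilon^{-2}\ln(1/\delta))$. This is the Johnson--Lindenstrauss dimension for a single vector, and it depends on neither the ambient dimension nor the number of extreme points of $K$. The reduction uses $(1/\delta)^{O(\ln(1/\epsilon))}$ subproblems, and $O(\epsilon^{-2}\delta^{-1})$ subproblems suffice in dimension $O(\epsilon^{-4}\ln(1/(\epsilon\delta)))$. For general Lipschitz $F$ and sufficiently small $\epsilon$ and $\delta$, we show that the number of evaluations of $F$ required, in the worst case over all dimensions, is $(1/\delta)^{\Theta(1/\epsilon)}$.
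\end{abstract}

\section{Introduction}

Equilibrium models with very many variables are seldom monotone, and without monotonicity the cost of solving them can be exponential in the number of variables, even at a fixed accuracy. It is therefore attractive to replace a large problem by small ones and to accept a small probability of error in exchange.

Prabhakar and Kulkarni~\cite{PK} proposed to do this for affine variational inequalities (AVIs) by random projection. Their method works in dimension $O(\epsilon^{-2}\ln(\eta/\delta))$, where $\eta$ is the number of extreme points of the feasible set $K\subseteq\Real^n$. For a box, $\ln\eta$ is proportional to $n$, so nothing is saved. In Section~5.2 of their paper they suggest a remedy. If each inequality has to hold with high probability only on its own, then dimension $O(\epsilon^{-2}\ln(n/\delta))$ should be enough.

Their argument does not establish this. It applies the Johnson--Lindenstrauss (JL) lemma~\cite{JL} to a deterministic preimage of the low-dimensional solution. That solution depends on the random matrix, and such a preimage is not shown to exist. Their algorithm can in fact violate one fixed inequality in every run (Section~\ref{sec:oneshot}).

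We show that the suggestion is nevertheless correct for a different algorithm, which solves a sequence of projected problems, and that even the $\ln n$ is unnecessary. Scale the problem so that $K$ lies in the unit ball and $F$ is $1$-Lipschitz and bounded by $1$. We seek a random $x\in K$ such that
\[
P\big((y-x)\tp F(x)\ge-\epsilon\big)\ge1-\delta\qquad\text{for each fixed }y\in K .
\]

Our first result is that, for affine $F$, such a point is obtained from $(1/\delta)^{O(\ln(1/\epsilon))}$ AVIs of dimension $O(\epsilon^{-2}\ln(1/\delta))$. All other steps are convex programs, of size $n^{O(\ln(1/\delta))}$. If dimension $O(\epsilon^{-4}\ln(1/(\epsilon\delta)))$ is allowed, then both the number of AVIs and the size of the convex programs are polynomial.

Our second result determines the cost of this guarantee for Lipschitz maps that need not be affine. In every dimension, $(1/\delta)^{O(1/\epsilon)}$ evaluations of $F$ suffice. For small $\epsilon$ and $\delta$, the exponent is optimal up to a constant factor. The guarantee thus lies strictly between two known ones, as the following table shows for sufficiently small $\epsilon$ and $\delta$.
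\begin{center}
\begin{tabular}{lll}
Violation at most $\epsilon$ & Evaluations of $F$ & \\ \hline
for each $y$, in expectation & $O(\epsilon^{-2})$ & \cite{Zin,EVI}\\
for each $y$, with probability $1-\delta$ & $(1/\delta)^{\Theta(1/\epsilon)}$ & Theorem~\ref{thm:query}\\
for all $y$ simultaneously & $2^{\Omega(n)}$ & \cite{Rub}\\ \hline
\end{tabular}
\end{center}

The algorithm never projects all of $K$. In each round it solves the VI against a small set of \emph{test points}, which are allowed to be infeasible and are charged their distance to $K$. The round produces a single vector that bounds the violation at every $y\in K$. These vectors determine the later test sets, in such a way that no $y$ can be violated often.

Section~\ref{sec:random} collects the facts on random projections that we need. Section~\ref{sec:algorithm} states the algorithm and the two theorems, which are proved in Sections~\ref{sec:correct} and~\ref{sec:query}. Section~\ref{sec:remarks} contains consequences and remarks, and Section~\ref{sec:conc} concludes.

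\subsection{Background}

For a nonempty compact convex $K\subseteq\Real^n$ and a continuous $F:K\to\Real^n$, the problem $\mathrm{VI}(K,F)$ is to find $x\in K$ such that
\[
\ell(x,y):=(x-y)\tp F(x)\le0\qquad\forall\,y\in K .
\]
A solution always exists~\cite{FP}. We call $\ell(x,y)$ the \emph{violation} at $y$. If $F(x)=Mx+q$ we write $\mathrm{AVI}(K,M,q)$. We do not require $K$ to be polyhedral; Section~\ref{sec:solving} explains how to make the subproblems polyhedral.

General VIs inherit exponential query lower bounds from Brouwer's problem~\cite{HPV,Rub}. Affine VIs are PPAD-complete at inverse polynomial accuracy on $\ell_p$ balls with $p\neq2$~\cite{APY}. Random projections have been analysed for linear and convex programs~\cite{VPL,PW}, with a lower dimension that depends on the size or the Gaussian width of the instance. For nonmonotone problems, the methods based on approximate rank~\cite{ALSV} or on covers~\cite{BCCF} have costs that depend on the number of vertices.

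The closest solution concept to ours is the \emph{expected VI} of Zhang et al.~\cite{EVI}, whose basic form requires $\Ebb\,\ell(x,y)\le\epsilon$ for each $y$. There, positive and negative violations may cancel. For example, let $F$ be the rotation of the unit disc through a right angle, and let $x$ be uniform on the circle. Then $\Ebb\,\ell(x,y)=0$, but every unit vector $y$ has violation above $1/2$ with probability $1/3$. The smooth Nash equilibria of~\cite{DGHS} also admit dimension-free bounds, against deviations with bounded density relative to a prescribed measure. We prescribe no measure. A qualitative relative of our results is the weak approximate fixed point property of Hilbert space; see~\cite{Kal}.

We borrow several ideas. Gordon~\cite{Gor} separates the feasible set from the trial subspace in a Galerkin method for VIs. Cutkosky and Orabona~\cite{CO} remove constraints in online learning with a distance penalty. Solving a fixed point problem in each round against a test built from the past is the pattern of defensive forecasting~\cite{VTS}. We also use the perceptron argument~\cite{Nov}, online gradient ascent~\cite{Zin}, moment relaxations~\cite{Las} and Gaussian smoothing of support functions~\cite{ALST}. No result of~\cite{PK} is used.

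\subsection{Problem definition}

Let $B$ be the Euclidean unit ball. We call $(K,F)$ \emph{normalized} if $K\subseteq B$, $\norm{F}\le1$ on $K$, and $F$ is $1$-Lipschitz on $K$. Every AVI on a compact set can be normalized by translation and scaling. Accuracy $\epsilon$ then corresponds to $\epsilon DG$ in the original units, where $D$ is the diameter of $K$ and $G=\max\{\max_K\norm{F},\,D\norm M\}$.

\begin{definition}
A random point $x\in K$ is an \emph{$(\epsilon,\delta)$-solution} if $P(\ell(x,y)>\epsilon)\le\delta$ for every $y\in K$. Points $x_1,\dots,x_T\in K$ form an \emph{$(\epsilon,\delta)$-list} if, for every $y\in K$, at most $\delta T$ indices $t$ have $\ell(x_t,y)>\epsilon$.
\end{definition}

A uniformly chosen member of an $(\epsilon,\delta)$-list is an $(\epsilon,\delta)$-solution. Our goal is to produce such a list with a number of subproblems, and a subproblem dimension, that depend only on $\epsilon$ and $\delta$. We work in exact real arithmetic and assume that convex programs and the low-dimensional AVIs are solved exactly.

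\section{Random Projections}\label{sec:random}

Throughout, $g$ is a standard Gaussian vector, and $C,c$ are positive absolute constants that may change between occurrences. The Euclidean projection on a closed convex set $S$ is $\Pi_S$. For bounded $S\subseteq\Real^n$, the support function and the Gaussian width are
\[
h_S(a)=\sup_{s\in S}a\tp s,\qquad w(S)=\Ebb\,h_S(g).
\]
We use the following standard facts~\cite[Chapters 7 and 9]{Ver}.
\begin{enumerate}
\item[\bf G1.] The convex hull of $t$ points of norm at most $\rho$ has width at most $\rho\sqrt{2\ln t}$.
\item[\bf G2.] (Sudakov--Fernique.) If $\Phi$ is $L$-Lipschitz on $S$, then $w(\Phi(S))\le Lw(S)$.
\item[\bf G3.] (Sudakov.) For $r>0$, the set $S$ contains an $r$-net $\mathcal N$ with $\ln|\mathcal N|\le Cw(S)^2/r^2$.
\item[\bf G4.] (Matrix deviation.) If $0\in S$ and $R\in\Real^{n\times k}$ has independent $N(0,1/k)$ entries, then
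$\Ebb\sup_{s\in S}\big|\norm{R\tp s}-\norm s\big|\le Cw(S)/\sqrt k$.
\end{enumerate}

The next lemma preserves inner products uniformly over a set. It therefore applies to vectors that are chosen after $R$ is known.

\begin{lemma}\label{lem:jl}
Let $0\in U\subseteq2B$ and $w(U)\le W$, where $W\ge1$. Let $\Phi:U\to B$ be $1$-Lipschitz and let $0<\tau\le1$. If $R$ is as in G4 and $k\ge CW^2/\tau^2$, then with probability at least $1/2$,
\begin{equation}\label{eq:jl}
\big|\Phi(u)\tp(RR\tp-I)u'\big|\le\tau/2\qquad\forall\,u,u'\in U .
\end{equation}
\end{lemma}

\begin{proof}
By G2, $w(\Phi(U)\cup\{0\})\le W+1$. The two sets $S_\pm=(\Phi(U)\cup\{0\})\pm U$ thus have width at most $3W$. They contain $0$ and lie in $3B$. By G4 and Markov's inequality, with probability at least $1/2$ we have $|\norm{R\tp s}-\norm s|\le\tau/7$ on $S_+\cup S_-$. On this event $|\norm{R\tp s}^2-\norm s^2|\le\tau$ on both sets. Now apply the identity $4f\tp u'=\norm{f+u'}^2-\norm{f-u'}^2$, with $f=\Phi(u)$, before and after projection.
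\end{proof}

\section{Algorithm}\label{sec:algorithm}

Let $(K,F)$ be normalized. For $u\in\Real^n$ put
\[
d(u)=\norm{u-\Pi_K(u)},\qquad\Phi(u)=F(\Pi_K(u)).
\]
Both maps are $1$-Lipschitz, and $d$ is convex. A \emph{test set} is a compact convex set $U$ with $0\in U\subseteq2B$. It need not meet $K$. We say that $x\in K$ \emph{passes $U$ with tolerance $\tau$} if
\begin{equation}\label{eq:pass}
(x-u)\tp F(x)\le d(u)+\tau\qquad\forall\,u\in U .
\end{equation}

To check \eqref{eq:pass}, minimize the convex function $u\tp F(x)+d(u)$ over $U$, and let $\bar u$ be a minimizer. The optimality condition gives $\nu\in\partial d(\bar u)$ such that
\begin{equation}\label{eq:res}
a:=-F(x)-\nu\qquad\text{satisfies}\qquad h_U(a)=a\tp\bar u .
\end{equation}
We call $a$ a \emph{residual} of $x$ for $U$. Since $\norm\nu\le1$, we have $\norm a\le2$.

For affine $F$, a test set $U$ and a matrix $R\in\Real^{n\times k}$, the \emph{projected problem} is $\mathrm{AVI}(\widetilde K,\widetilde M,\widetilde q)$ in $\Real^{2k+1}$, where
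\begin{equation}\label{eq:proj}
\begin{gathered}
\widetilde K=\big\{(R\tp u,\;R\tp F(x),\;s)\ :\ u\in U,\ x\in K,\ \norm{x-u}\le s\le3\big\},\\
\widetilde M(\alpha,\beta,s)=(\beta,0,0),\qquad\widetilde q=(0,0,1).
\end{gathered}
\end{equation}

\subsection*{Algorithm A}
\begin{enumerate}
\item \textbf{Input:} a normalized $(K,F)$, parameters $\epsilon,\delta\in(0,1/2]$, and one of the three rules below. The rule specifies $\tau$ and $T$. Carry out Steps 2--5 for $t=1,\dots,T$.
\item Form the test set $U_t$ from the earlier residuals $a_1,\dots,a_{t-1}$.
\item Choose $R$ as the rule specifies, and solve the projected problem for $U_t$ and $R$.
\item Find any triple $(u,x,s)$ that represents this solution in \eqref{eq:proj}.
\item If $x$ does not pass $U_t$ with tolerance $\tau$, return to Step 3. Otherwise set $x_t=x$ and let $a_t$ be a residual of $x_t$ for $U_t$.
\item \textbf{Output:} $x_1,\dots,x_T$.
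\end{enumerate}

\paragraph{Subspace rule.} Let $\tau=0$ and $T=\lceil4/(\epsilon^2\delta)\rceil$. Put $V_t=\operatorname{span}\{a_1,\dots,a_{t-1}\}$ and $U_t=B\cap V_t$. The columns of $R$ are an orthonormal basis of $V_t$.

\paragraph{Hull rule.} Let $\tau=\epsilon/2$ and $T=\lceil16/(\epsilon^2\delta)\rceil$. Put
\[
U_t=B\cap\tau^{-1}\conv\{0,a_1,\dots,a_{t-1}\},\qquad W=2\tau^{-1}\sqrt{2\ln T}.
\]

\paragraph{Moment rule.} Let $\tau=\epsilon/2$, $p=\lceil\log_4(2/\delta)\rceil$, $\kappa=(4/\tau)^{2p}$, $T=\lceil\kappa^2\rceil$ and $W=2\sqrt{2p}$. Let $\mathcal Q$ be the set of fully symmetric tensors of order $2p$ on $\Real^n$ which, viewed as $n^p\times n^p$ matrices, are positive semidefinite with trace at most $1$. Tensors carry the Frobenius inner product. Starting from $Q_1=0$, put
\begin{gather*}
h_t(a)=\langle Q_t,a^{\otimes2p}\rangle^{1/(2p)},\qquad
U_t=\{u: a\tp u\le2h_t(a)\ \ \forall a\in\Real^n\},\\
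Z_t=\frac{a_t^{\otimes2p}}{h_t(a_t)^{2p}+(\tau/2)^{2p}},\qquad
Q_{t+1}=\Pi_{\mathcal Q}\big(Q_t+\kappa^{-2}Z_t\big).
\end{gather*}

Under the hull and moment rules, each execution of Step 3 draws a fresh Gaussian matrix $R$ with $k=\lceil CW^2/\tau^2\rceil$ columns, as in Lemma~\ref{lem:jl}.

\medskip
We can now state the two main results.

\begin{theorem}\label{thm:main}
Let $(K,F)$ be normalized with $F$ affine, and let $\epsilon,\delta\in(0,1/2]$. Whichever solutions are returned in Steps 3 and 4, Algorithm A terminates almost surely and outputs an $(\epsilon,\delta)$-list. It solves at most $2T$ projected AVIs in expectation, with the following parameters.
\begin{center}
\begin{tabular}{lll}
Rule & Dimension of each AVI & $T$\\ \hline
moment & $O(\epsilon^{-2}\ln(1/\delta))$ & $(1/\delta)^{O(\ln(1/\epsilon))}$\\
hull & $O(\epsilon^{-4}\ln(1/(\epsilon\delta)))$ & $\lceil16/(\epsilon^2\delta)\rceil$\\
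subspace & at most $2T-1$ & $\lceil4/(\epsilon^2\delta)\rceil$\\ \hline
\end{tabular}
\end{center}
Under the subspace rule the algorithm is deterministic, and
\begin{equation}\label{eq:bessel}
\sum_{t=1}^T\max\{\ell(x_t,y),0\}^2\le4\qquad\forall\,y\in K .
\end{equation}
\end{theorem}

In the second theorem $K$ is known, $F$ is available through an oracle, and only evaluations of $F$ are counted.

\begin{theorem}\label{thm:query}
There are absolute constants $C,c,\epsilon_0,\delta_0>0$ for which the following hold.
\begin{enumerate}
\item Let $\epsilon,\delta\in(0,1/2]$. A randomized algorithm outputs an $(\epsilon,\delta)$-list for every normalized $(K,F)$, in every dimension, using at most $(1/\delta)^{C/\epsilon}$ evaluations in expectation.
\item Let $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$. There is a dimension $n=\Theta(\epsilon^{-1}\ln(1/\delta))$ with the following property. Any randomized algorithm whose output is an $(\epsilon,\delta)$-solution for every normalized $(B,F)$ in $\Real^n$ uses, for some $F$, at least $(1/\delta)^{c/\epsilon}$ evaluations in expectation.
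\end{enumerate}
\end{theorem}

\section{Correctness of the Algorithm}\label{sec:correct}

We first show that the projected problem produces points that pass the test. We then show that such points cannot often be violated by the same $y$.

\subsection{Problem reformulation}

Suppose that $u\in U$ satisfies
\begin{equation}\label{eq:mixed}
(u-u')\tp\Phi(u)+d(u)-d(u')\le\tau\qquad\forall\,u'\in U .
\end{equation}
Then $x=\Pi_K(u)$ passes $U$ with tolerance $\tau$. To see this, note that $F(x)=\Phi(u)$ and add the inequality $(x-u)\tp F(x)\le d(u)$ to \eqref{eq:mixed}.

\begin{lemma}\label{lem:avi}
Let $F$ be affine and let $U$ be a test set. Then $\widetilde K$ is nonempty, compact and convex, so the projected problem has a solution. If $R$ satisfies \eqref{eq:jl} for some $\tau\ge0$, and $(u,x,s)$ represents a solution, then $x$ passes $U$ with tolerance $\tau$.
\end{lemma}

\begin{proof}
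The triples allowed in \eqref{eq:proj} form a compact convex set, of which $\widetilde K$ is an affine image. They include $(u',\Pi_K(u'),d(u'))$ for every $u'\in U$, since $d\le3$ on $U$. Testing the solution against these triples gives
\[
(u'-u)\tp RR\tp F(x)+d(u')-s\ge0\qquad\forall\,u'\in U .
\]
For $u'=u$ this gives $s\le d(u)\le\norm{x-u}\le s$. Hence $x=\Pi_K(u)$, $s=d(u)$ and $F(x)=\Phi(u)$. By \eqref{eq:jl}, replacing $RR\tp$ by $I$ changes the left side by at most $\tau$. This proves \eqref{eq:mixed}.
\end{proof}

The next lemma bounds the violation on all of $K$ in terms of the residual. Neither it nor Section~\ref{sec:error} requires $F$ to be affine.

\begin{lemma}\label{lem:res}
If $x$ passes $U$ with tolerance $\tau$ and $a$ is a residual of $x$ for $U$, then
\[
\ell(x,y)\le a\tp y-h_U(a)+\tau\qquad\forall\,y\in K .
\]
\end{lemma}

\begin{proof}
Let $\bar u,\nu$ be as in \eqref{eq:res}, and let $y\in K$. The subgradient inequality gives $0=d(y)\ge d(\bar u)+\nu\tp(y-\bar u)$. Together with \eqref{eq:pass} at $\bar u$, this yields
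\begin{align*}
\ell(x,y)&=(x-\bar u)\tp F(x)+(\bar u-y)\tp F(x)\\
&\le\tau+d(\bar u)+(\bar u-y)\tp F(x)\\
&\le\tau+(\bar u-y)\tp(\nu+F(x))=\tau+a\tp y-h_U(a).\qedhere
\end{align*}
\end{proof}

\subsection{Error analysis}\label{sec:error}

Fix $y\in K$, and call round $t$ \emph{bad} if $\ell(x_t,y)>\epsilon$. When $\tau=\epsilon/2$, Lemma~\ref{lem:res} shows that a bad round satisfies
\begin{equation}\label{eq:bad}
a_t\tp y>h_{U_t}(a_t)+\tau .
\end{equation}
The following arguments are deterministic. Their conclusions therefore hold for all $y\in K$ in every run.

\begin{lemma}\label{lem:sub}
Under the subspace rule \eqref{eq:bessel} holds. In particular, at most $4/\epsilon^2$ rounds are bad.
\end{lemma}

\begin{proof}
Here $h_{U_t}(a_t)=\norm{\Pi_{V_t}a_t}$. Put $b_t=a_t-\Pi_{V_t}a_t$. Since $\norm y\le1$, Lemma~\ref{lem:res} gives $\ell(x_t,y)\le b_t\tp y$. The vectors $b_t\in V_{t+1}\cap V_t^\perp$ are pairwise orthogonal and have norm at most $2$. Bessel's inequality gives $\sum_t(b_t\tp y)^2\le4$.
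\end{proof}

\begin{lemma}\label{lem:hull}
Under the hull rule $w(U_t)\le W$, and at most $16/\epsilon^2$ rounds are bad.
\end{lemma}

\begin{proof}
The width bound follows from G1. Let $t_1<t_2<\cdots$ be the bad rounds. Define $z_0=0$ and $z_j=\Pi_B(z_{j-1}+\tau a_{t_j}/4)$. The map $\Pi_B$ multiplies its argument by a number in $(0,1]$. Hence $z_j$ is a nonnegative combination of $a_{t_1},\dots,a_{t_j}$ with total weight at most $j\tau/4$. We claim that
\[
\norm{z_j-y}^2\le1-j\tau^2/4 .
\]
This is true for $j=0$. Suppose that it holds for $j$ and that a further bad round $t=t_{j+1}$ exists. Then $j\le4/\tau^2$, so the weight of $z_j$ is at most $1/\tau$ and $z_j\in U_t$. By \eqref{eq:bad}, $a_t\tp(y-z_j)>\tau$. Therefore
\[
\norm{z_{j+1}-y}^2\le\norm{z_j-y}^2-\frac\tau2a_t\tp(y-z_j)+\frac{\tau^2}{16}\norm{a_t}^2
\le\norm{z_j-y}^2-\frac{\tau^2}4 .
\]
The claim follows, and so there are at most $4/\tau^2=16/\epsilon^2$ bad rounds.
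\end{proof}

\begin{lemma}\label{lem:mom}
Under the moment rule each $U_t$ is a test set with $w(U_t)\le W$, and at most $\delta T$ rounds are bad.
\end{lemma}

\begin{proof}
Consider the form $f(a)=\langle Q_t,a^{\otimes2p}\rangle$. The matrix $Q_t$ has its eigenvalues in $[0,1]$, so $0\le f(a)\le\norm a^{2p}$. By full symmetry, the second derivative of $f$ at $a$ in direction $b$ is
\[
2p(2p-1)\big\langle Q_t,\,(a^{\otimes(p-1)}\otimes b)^{\otimes2}\big\rangle\ge0 .
\]
Thus $f$ is convex, even and homogeneous of degree $2p$. Its root $h_t$ is the gauge of $\{f\le1\}$, and so it is a seminorm with $h_t(a)\le\norm a$. It follows that $U_t$ is a test set and that $h_{U_t}=2h_t$.

In Wick's formula for $\Ebb f(g)$, each of the $(2p-1)!!$ pairings contributes $\tr Q_t$, again by full symmetry. Hence $\Ebb f(g)\le(2p)^p$, and Jensen's inequality gives $w(U_t)=2\,\Ebb h_t(g)\le2\sqrt{2p}$.

Now let $Y=y^{\otimes2p}$, which belongs to $\mathcal Q$ and has norm at most $1$. We have $\norm{Z_t}\le\kappa$ and $\langle Q_t,Z_t\rangle\le1$. Since $\Pi_{\mathcal Q}$ is nonexpansive,
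\[
\norm{Q_{t+1}-Y}^2\le\norm{Q_t-Y}^2-2\kappa^{-2}\langle Y-Q_t,Z_t\rangle+\kappa^{-2}.
\]
Summing over $t$ gives $\sum_t\langle Y-Q_t,Z_t\rangle\le(\kappa^2+T)/2\le T$, and hence $\sum_t\langle Y,Z_t\rangle\le2T$. Every term of the last sum is nonnegative. In a bad round, \eqref{eq:bad} gives
\[
(a_t\tp y)^{2p}>4^p\big(h_t(a_t)+\tau/2\big)^{2p}\ge4^p\big(h_t(a_t)^{2p}+(\tau/2)^{2p}\big),
\]
that is, $\langle Y,Z_t\rangle>4^p$. So there are at most $2T/4^p\le\delta T$ bad rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Under the subspace rule, $RR\tp u'=u'$ for all $u'\in U_t$. Thus \eqref{eq:jl} holds with $\tau=0$, and by Lemma~\ref{lem:avi} Step 5 never rejects. Also $k\le T-1$.

Under the other two rules, $U_t$ is determined before $R$ is drawn, and $w(U_t)\le W$ by Lemmas~\ref{lem:hull} and~\ref{lem:mom}. By Lemmas~\ref{lem:jl} and~\ref{lem:avi}, each attempt is accepted with conditional probability at least $1/2$. The expected number of AVIs is therefore at most $2T$.

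By Lemmas~\ref{lem:sub}--\ref{lem:mom} and the choice of $T$, the output is an $(\epsilon,\delta)$-list. The entries of the table follow by substituting $W$ in $k=\lceil CW^2/\tau^2\rceil$ and noting that $p=O(\ln(1/\delta))$. \qed

\section{The Number of Evaluations}\label{sec:query}

We now allow $F$ to be nonlinear. We keep the moment rule and replace Steps 3 and 4 by a sampling procedure.

\subsection{Passing a test by sampling}

Searching a net of $U$ at scale $\tau$ would cost $\exp(O(W^2/\tau^2))$ evaluations. We use a net at scale $\sqrt\tau$ instead, and add Gaussian noise. A change of variables shows that the noise supplies the remaining accuracy with sufficient probability.

\begin{proposition}\label{prop:sample}
Let $U\subseteq\Real^n$ be nonempty, compact and convex with $w(U)\le W$, and let $W,\tau>0$. Let $d:\Real^n\to\Real$ be any known convex function, and let $\Phi:U\to\Real^n$ be any $1$-Lipschitz map. With one evaluation of $\Phi$ one can generate a random $u\in U$ that satisfies \eqref{eq:mixed} with probability at least $\frac12\exp(-CW^2/\tau)$.
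\end{proposition}

\begin{proof}
Put $\sigma=\tau/(13W)$ and $\Lambda(a)=\Ebb\,h_U(a+\sigma g)$. The function $\Lambda$ is convex and $h_U\le\Lambda\le h_U+\sigma W$. Its convex conjugate $\varphi$ is therefore $+\infty$ outside $U$, and $-\sigma W\le\varphi\le0$ on $U$. Define
\[
J(v)=\arg\min_u\Big\{\varphi(u)+d(u)+\tfrac12\norm{u-v}^2\Big\},\qquad H(u)=u-\Phi(u).
\]
The proximal map $J:\Real^n\to U$ is $1$-Lipschitz and is the gradient of a convex function~\cite{Roc}. It does not depend on $\Phi$. The map $H$ is $2$-Lipschitz.

By G3, $U$ contains a $\sqrt\tau$-net $\mathcal N$ with $\ln|\mathcal N|\le CW^2/\tau$. The procedure draws $z$ uniformly from $\mathcal N$ and returns
\[
u=J(v),\qquad\text{where } v=H(z)+\sigma g .
\]

\emph{Step 1: $\tr\nabla J(v)\le2W/\sigma$ wherever $J$ is differentiable.}
Fix $v$ and $t>0$. Put $u=J(v)$, $u'=J(v+tg)$ and $\Delta=u'-u$. As $d$ is finite, the optimality conditions read
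\[
v-u=b+\nu,\qquad v+tg-u'=b'+\nu',
\]
with $b\in\partial\varphi(u)$, $b'\in\partial\varphi(u')$, $\nu\in\partial d(u)$ and $\nu'\in\partial d(u')$. Subtracting and using the monotonicity of $\partial d$ gives $tg\tp\Delta\ge(b'-b)\tp\Delta$. Since $u\in\partial\Lambda(b)$ and $u'\in\partial\Lambda(b')$,
\begin{align*}
\Lambda(b+2tg)&\ge\Lambda(b')+(b+2tg-b')\tp u'\\
&\ge\Lambda(b)-(b'-b)\tp\Delta+2tg\tp u'\\
&\ge\Lambda(b)+tg\tp\Delta+2tg\tp u .
\end{align*}
The vectors $b$ and $u$ do not depend on $g$. Taking expectations, and using the sublinearity of $h_U$,
\[
t\,\Ebb[g\tp\Delta]\le\Ebb\,h_U\big(b+\sqrt{\sigma^2+4t^2}\,g\big)-\Ebb\,h_U(b+\sigma g)
\le\big(\sqrt{\sigma^2+4t^2}-\sigma\big)W\le\frac{2t^2W}\sigma .
\]
Divide by $t^2$ and let $t\to0$. Since $|g\tp\Delta|/t\le\norm g^2$, dominated convergence gives the claim.

\emph{Step 2: a change of variables.}
Let $\Gamma(v)=v-H(J(v))$, a Lipschitz map of $\Real^n$. It is onto. Indeed, for any $\xi$ the map $u\mapsto J(\xi+H(u))$ has a fixed point $u\in U$ by Brouwer's theorem, and then $\Gamma(\xi+H(u))=\xi$.

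At almost every $v$, both $J$ and $\Gamma$ are differentiable and $\nabla J(v)$ is symmetric positive semidefinite. Let $e_i$ be orthonormal eigenvectors of $\nabla J(v)$, with eigenvalues $\mu_i$. Since $H$ is $2$-Lipschitz, $\norm{\nabla\Gamma(v)e_i-e_i}\le2\mu_i$. Hadamard's inequality and Step 1 give
\begin{equation}\label{eq:det}
|\det\nabla\Gamma(v)|\le\prod_i(1+2\mu_i)\le e^{4W/\sigma}.
\end{equation}

\emph{Step 3: a set of successful samples.}
Let
\[
\omega(\xi)=\max_{u,u'\in U}\xi\tp(u-u')+\max_{u,u'\in U}\xi\tp\big(H(u)-H(u')\big),
\qquad A=\{\xi:\omega(\xi)\le12\sigma W\}.
\]
Both terms of $\omega$ are nonnegative. By G2, $\Ebb\,\omega(\sigma g)\le6\sigma W$, so $P(\sigma g\in A)\ge1/2$.

Suppose that $\xi=\Gamma(v)\in A$, and let $u=J(v)$. Then $\xi-\Phi(u)=v-u\in\partial(\varphi+d)(u)$. Hence, for every $u'\in U$,
\[
(u-u')\tp\Phi(u)+d(u)-d(u')\le\varphi(u')-\varphi(u)+\xi\tp(u-u')\le13\sigma W=\tau .
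\]
So the procedure succeeds whenever $v$ lies in $S:=\Gamma^{-1}(A)$.

\emph{Step 4: the probability of $S$.}
Let $\gamma$ be the density of $\sigma g$. The sample $v$ has density $\rho(v)=|\mathcal N|^{-1}\sum_{z\in\mathcal N}\gamma(v-H(z))$. For $v\in S$, choose $z\in\mathcal N$ within $\sqrt\tau$ of $J(v)$. Put $\xi=\Gamma(v)$ and $e=H(J(v))-H(z)$, so that $v-H(z)=\xi+e$. We have $\norm e^2\le4\tau$ and $\xi\tp e\le\omega(\xi)\le\tau$. Thus $\norm{v-H(z)}^2\le\norm\xi^2+6\tau$, and
\[
\rho(v)\ge|\mathcal N|^{-1}e^{-3\tau/\sigma^2}\gamma(\Gamma(v))\qquad\forall\,v\in S .
\]
Since $\Gamma$ is onto, the area formula for Lipschitz maps~\cite{EG} gives
\[
\int_S\gamma(\Gamma(v))\,|\det\nabla\Gamma(v)|\,dv=\int_A\gamma(\xi)\,\#\Gamma^{-1}(\xi)\,d\xi\ge\frac12 .
\]
Combining the last two displays with \eqref{eq:det},
\[
P(v\in S)\ge\frac1{2|\mathcal N|}\exp\Big(-\frac{3\tau}{\sigma^2}-\frac{4W}\sigma\Big)
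=\frac1{2|\mathcal N|}\exp\Big(-\frac{559\,W^2}\tau\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

For the lower bound we use Rubinstein's query bound for Brouwer fixed points in the Euclidean norm~\cite[Corollary 4.4]{Rub}. We rescale his normalized norm, and we need the bound only for algorithms that never err.

\begin{theorem}[\cite{Rub}]\label{thm:rub}
There are constants $L\ge1$ and $c_0,c_1,n_0>0$ with the following property. Let $n\ge n_0$ and $X=[0,n^{-1/2}]^n$. Suppose that a randomized algorithm, given oracle access to any $L$-Lipschitz $f:X\to X$, finds $z\in X$ with $\norm{f(z)-z}\le c_0$. Then for some $f$ it makes at least $2^{c_1n}$ queries in expectation.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{Part 1.} Run Algorithm A with the moment rule. In place of Steps 3 and 4, draw $u$ by Proposition~\ref{prop:sample} and set $x=\Pi_K(u)$. One more evaluation gives $F(x)$, which is all that Step 5 requires. Since $W^2=8p$ and $\tau=\epsilon/2$, each round uses $\exp(O(p/\epsilon))$ evaluations in expectation. There are $T=\exp(O(p\ln(1/\epsilon)))$ rounds, and $p=O(\ln(1/\delta))$. By Lemma~\ref{lem:mom}, the output is an $(\epsilon,\delta)$-list.

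\emph{Part 2.} Put
\[
r=\sqrt{(L+1)\epsilon/c_0},\qquad n=\Big\lfloor\frac{\ln(1/(6\delta))}{18r^2}\Big\rfloor .
\]
Choose $\epsilon_0$ and $\delta_0$ small enough that $r\le1/5$, $r^2n\ge1$ and $n\ge n_0$. Given $f$ as in Theorem~\ref{thm:rub}, define on $K=B$
\[
z(x)=\Pi_X(x/r),\qquad F(x)=\frac{x-rf(z(x))}{L+1}.
\]
Since $X\subseteq B$, this instance is normalized. An evaluation of $F$ takes one query to $f$.

Call $x$ \emph{useless} if $\norm{f(z(x))-z(x)}>c_0$, and fix such a point. As $\Pi_X$ is nonexpansive and fixes $f(z(x))$, we have $\norm{x/r-f(z(x))}>c_0$. Thus $\norm{F(x)}>rc_0/(L+1)$. Let $e=F(x)/\norm{F(x)}$. From $x=rf(z(x))+(L+1)F(x)$ we get $e\tp x\ge-r$. Consequently every $y$ with $e\tp y\le-2r$ satisfies
\[
\ell(x,y)\ge r\norm{F(x)}>\epsilon .
\]

Let $y'=g/(2\sqrt n)$ be independent of the algorithm. Put $y=y'$ if $y'\in B$, and $y=0$ otherwise. The event $e\tp y'\in[-3r,-2r]$ has probability at least $2r\sqrt n\,(2\pi)^{-1/2}e^{-18r^2n}$. The component of $y'$ orthogonal to $e$ is independent of this event, and by Markov's inequality its squared norm is at most $1/2$ with probability at least $1/2$. When both events occur, $\norm{y'}^2\le9r^2+1/2<1$. Hence, for every useless $x$,
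\[
P_y\big(\ell(x,y)>\epsilon\big)\ge\tfrac13e^{-18r^2n}\ge2\delta .
\]

Now let $x$ be an $(\epsilon,\delta)$-solution. Averaging its guarantee over $y$ gives $2\delta\,P(x\text{ is useless})\le\delta$. So $z(x)$ is a $c_0$-approximate fixed point with probability at least $1/2$, and one query checks whether it is. Suppose that the algorithm uses at most $N$ evaluations in expectation on every $F$. Repeating it until the check succeeds takes at most $2(N+1)$ queries in expectation. Theorem~\ref{thm:rub} gives $2(N+1)\ge2^{c_1n}$. Since $n=\Theta(\epsilon^{-1}\ln(1/\delta))$, the claim follows, after decreasing $\epsilon_0$ if necessary.
\end{proof}

\section{Some remarks about the algorithm}\label{sec:remarks}

\subsection{Solving the lower-dimensional AVIs}\label{sec:solving}

As in~\cite{PK}, the set $\widetilde K$ is given as the image of a larger convex set. Under the hull and subspace rules, that set is described by the constraints of $K$, two second-order cone constraints, and $O(n+T)$ further variables and linear constraints. Steps 4 and 5 are then convex programs of polynomial size. The moment rule also needs semidefinite programs of size $n^{O(\ln(1/\delta))}$, which is polynomial for fixed $\delta$.

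For the hull and moment rules, $\widetilde K$ can be replaced by a polytope. Choose a $\tau/2$-net of $U$, and allow in \eqref{eq:proj} only convex combinations of the triples $(u',\Pi_K(u'),d(u'))$ with $u'$ in the net. A solution then has $s\ge\norm{x-u}$ and $F(x)\in\conv\Phi(U)$, and \eqref{eq:jl} extends to this convex hull. It follows that $(x-u')\tp F(x)\le d(u')+\tau$ on the net, so $x$ passes $U$ with tolerance $2\tau$. Applying this with $\tau/2$ in place of $\tau$ changes $k$ by a constant factor. By G3 the polytope has $e^{O(k)}$ vertices, independently of $n$.

\subsection{On the guarantee}

\paragraph{Deviations that depend on the output.} Let $x$ be drawn uniformly from an $(\epsilon,\delta)$-list. Let $y\in K$ be any random point whose mutual information with $x$ is at most $b$ nats. Then
\[
P\big(\ell(x,y)>\epsilon\big)\le\frac{b+\ln2}{\ln(1/\delta)} .
\]
Indeed, the event has probability at most $\delta$ under the product of the marginals. If it has probability $\pi$ under the joint law, then data processing gives $b\ge\pi\ln(1/\delta)-\ln2$, as in~\cite{BMNSY}.

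\paragraph{All inequalities at once.} If $K$ has $\eta$ extreme points, a random member of an $(\epsilon,\delta/\eta)$-list is an $\epsilon$-solution in the ordinary sense with probability at least $1-\delta$. This gives the dimension $O(\epsilon^{-2}\ln(\eta/\delta))$ sought in~\cite{PK}. For any normalized $(K,F)$, Proposition~\ref{prop:sample} with $U=K$ and $d=0$ finds an ordinary $\epsilon$-solution with $\exp(O(1+w(K)^2/\epsilon))$ evaluations in expectation.

\paragraph{Two-player games.} Let $(K,F)$ be normalized, with $K=K_1\times K_2$ and $F=(F_1,F_2)$. Run one moment rule per player. Apply Proposition~\ref{prop:sample} to the product of the two test sets, with $d$ the sum of the two distance functions. Varying one block of $u'$ in \eqref{eq:mixed} shows that each block passes its own test, so Lemmas~\ref{lem:res} and~\ref{lem:mom} apply to each player separately. With $(1/\delta)^{O(1/\epsilon)}$ evaluations we obtain a random $x$ such that
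\[
P\big((x_i-y_i)\tp F_i(x)>\epsilon\big)\le\delta\qquad\text{for } i=1,2 \text{ and each } y_i\in K_i .
\]
If $F_i$ is the gradient in $x_i$ of a cost that is convex in $x_i$, then any fixed deviation gains more than $\epsilon$ with probability at most $\delta$.

\paragraph{Boxes.} On a box the Euclidean normalization amounts to a relative error. Let $K=[-1,1]^n$, $F(x)=Mx+q$, and $E=\max_{x,y\in K}|\ell(x,y)|$. Then $\norm{F}_1\le E$ on $K$. Grothendieck's factorization theorem~\cite{Pis}, whose constant is below $2$, gives probability vectors $\pi,\pi'$ such that
\[
|y\tp(Mx+sq)|\le2E\Big(\sum_{i=1}^n\pi_iy_i^2\Big)^{1/2}\Big(\pi'_0s^2+\sum_{i=1}^n\pi'_ix_i^2\Big)^{1/2}
\qquad\forall\,x,y\in\Real^n,\ s\in\Real .
\]
Multiply coordinate $i$ of $x$ by $\sqrt{(\pi_i+\pi_i'+1/n)/3}$, and divide $F_i$ by $6E$ times the same number. The resulting instance is normalized. Theorem~\ref{thm:main} therefore holds on boxes with violation threshold $6\epsilon E$.

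\subsection{Comparison with a single projection}\label{sec:oneshot}

The algorithm of~\cite{PK} projects once to dimension $k$, takes a preimage of least $\ell_1$ norm, and projects that preimage on $K$. Consider $K=[-n^{-1/2},n^{-1/2}]^n$, $M=0$ and $q=n^{-1/2}(1,\dots,1)$. A basic optimal solution of the $\ell_1$ problem has at most $k$ nonzero entries, and so does its projection $x^\#$ on $K$. The fixed point $y=-q$ of $K$ then has violation
\[
\ell(x^\#,y)=1+q\tp x^\#\ge1-k/n
\]
in every run. That algorithm therefore needs $k\ge(1-\epsilon)n$ to give the pointwise guarantee.

\section{Conclusions}\label{sec:conc}

If each inequality of a normalized VI has to hold only with high probability, the ambient dimension no longer governs the size of the subproblems or the number of evaluations. Affine problems reduce to AVIs of dimension $O(\epsilon^{-2}\ln(1/\delta))$. Lipschitz problems take $(1/\delta)^{\Theta(1/\epsilon)}$ evaluations for small $\epsilon$ and $\delta$.

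Two questions remain open. Our lower bound uses nonlinear maps, so it does not show that the dimension in Theorem~\ref{thm:main} is optimal for affine ones. We also do not know whether the dimension of the moment rule can be combined with the polynomial overhead of the hull rule.

\end{document}
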